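# ON THE MATRICES THAT GUARANTEE SOLVABILITY OF EIGENVALUE COMPLEMENTARITY PROBLEMS ASSOCIATED WITH A SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear and the quadratic eigenvalue complementarity problems (SOCEiCP and SOCQEiCP) over a single second-order cone, and replace the standard sufficient conditions for solvability by conditions that are also necessary. To each $R_0$-matrix we attach an integer index, read off from one ordinary eigenvalue problem. We prove that SOCQEiCP$(A,B,C)$ is solvable for every $B$ and every positive definite $A$ if and only if $C$ is not an $R_0$-matrix of index one. We also prove that SOCEiCP$(B,C)$ has a nonempty bounded solution set for every $C$ if and only if $B$ and $-B$ are $R_0$-matrices with different indices. For symmetric $B$, solvability for every $C$ is characterized without requiring boundedness.

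2020 *Mathematics Subject Classification.* 90C33, 15A18, 15A22.

*Key words and phrases.* Solvability, eigenvalue complementarity problem, second-order cone, $R_0$-matrix, index.

## 1. Introduction

Let $n\ge2$, let
$$\mathcal K=\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$$
be the second-order cone, and fix $a\in\operatorname{int}\mathcal K$. This paper concerns two problems with data $A,B,C\in\mathbb R^{n\times n}$ and unknown $(x,\lambda)\in\mathbb R^n\times\mathbb R$. The first is
$$\text{SOCEiCP}(B,C):\quad y=\lambda Bx-Cx,\quad x,y\in\mathcal K,\quad x^Ty=0,\quad a^Tx=1, \tag{1.1}$$
and the second is
$$\text{SOCQEiCP}(A,B,C):\quad y=\lambda^2Ax+\lambda Bx+Cx,\quad x,y\in\mathcal K,\quad x^Ty=0,\quad a^Tx=1. \tag{1.2}$$
The component $\lambda$ of a solution is called a complementary eigenvalue. These problems go back to Seeger [13, 14] and Seeger and Torki [15], and algorithms for them are developed in [1, 5, 8].

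Either problem may have no solution. Three classes of matrices appear in the known existence results. A matrix $M$ is *strictly copositive* if $x^TMx>0$ on $\mathcal K\setminus\{0\}$. It belongs to $R_0$ if no nonzero $x\in\mathcal K$ satisfies $Mx\in\mathcal K$ and $x^TMx=0$. It belongs to $S_0'$ if no nonzero $x\in\mathcal K$ satisfies $Mx\in\mathcal K$. Miao, Hsu, Nguyen and Chen [9, Proposition 5.2] collect the following results from [2, 14, 15]; see also [3].

1. If $B$ is strictly copositive, then (1.1) is solvable for every $C$.
2. If $C\notin R_0$, then (1.2) has the complementary eigenvalue $0$.
3. If one of $A,C$ is strictly copositive and the other is in $S_0'$, then (1.2) has complementary eigenvalues of both signs for every $B$.
4. If $x^TAx\ne0$ and $(x^TBx)^2\ge4(x^TAx)(x^TCx)$ on $\mathcal K\setminus\{0\}$, then (1.2) is solvable.

The paper [9] then approaches solvability through reformulations of (1.1) and (1.2). Sufficient conditions for tensors and for nonlinear mappings can be found in [7, 10].

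We ask exactly which matrices give guarantees like those in the first three results. To our knowledge, this question has not been answered before. Put $J=\operatorname{diag}(1,-1,\dots,-1)$. For $M\in R_0$, let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $JM$, repeated according to algebraic multiplicity, and define
$$\operatorname{ind}(M):=\sum_{j:\ s_j\text{ has an eigenvector in }\mathcal K}(-1)^{j-1}. \tag{1.3}$$
Our main results are the following.

- SOCEiCP$(B,C)$ has a nonempty bounded solution set for every $C$ if and only if $\pm B\in R_0$ and $\operatorname{ind}(B)\neq\operatorname{ind}(-B)$ (Theorem 3.2).
- For symmetric $B$, SOCEiCP$(B,C)$ is solvable for every $C$ if and only if $JB$ has a simple nonzero eigenvalue with an eigenvector in $\operatorname{int}\mathcal K$ (Theorem 3.3).
- SOCQEiCP$(A,B,C)$ is solvable for every $B$ and every positive definite $A$ if and only if $C\notin R_0$ or $\operatorname{ind}(C)\ne1$ (Theorem 4.7). Here $C$ is an arbitrary matrix.

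The sufficiency proofs follow a familiar principle: a jump of a degree-like invariant forces an eigenvalue. See Quittner [11] for variational inequalities, Gowda [6] for degree theory in complementarity problems, and Radons and Tonelli-Cueto [12] for absolute value equations. The spectrum of $MJ$ was used by Yang and Yuan [16] to characterize unique solvability of linear complementarity problems over $\mathcal K$.

The main work lies in necessity. A homotopy between two $R_0$-matrices is not enough for this purpose, because we need an entire line or parabola of $R_0$-matrices. We construct it by making real eigenvalues collide in pairs while their eigenvectors avoid the boundary of $\mathcal K$. The low-rank perturbations used to steer the eigenvalues borrow from the root locus method of control theory [4].

We end with some notation. We abbreviate $sI-N$ to $s-N$. For a vector $d$ and a linear functional $e$, $d\otimes e$ is the map $x\mapsto e(x)d$. The *spectral subspace* of a set of eigenvalues is the sum of their generalized eigenspaces. Eigenvectors are always real, and multiplicities are algebraic.

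## 2. Preliminaries

Write $[x,y]:=x^TJy$, and let $v^\perp$ denote the orthogonal complement of $v$ for this form. A nonzero vector $x$ is *timelike*, *null* or *spacelike* according as $[x,x]$ is positive, zero or negative. The timelike vectors thus form $\pm\operatorname{int}\mathcal K$. A subspace is spacelike if all its nonzero vectors are.

We use three standard facts. If $v$ is timelike, then $v^\perp$ is spacelike. Every spacelike subspace lies in $v^\perp$ for some timelike $v$. Every plane contains a spacelike vector.

For $0\neq x\in\mathcal K$, the conditions $y\in\mathcal K$ and $x^Ty=0$ hold exactly when $y=sJx$ with $s\ge0$ and $s[x,x]=0$; see [9, Lemma 5.11]. For a subspace $V\subseteq\mathbb R^n$, we therefore introduce
$$\Sigma_V:=\{(s,x)\mid s\ge0,\ x\in V\cap\mathcal K,\ \|x\|=1,\ s[x,x]=0\}.$$

**Definition 2.1.** A linear map $N:V\to V$ is *admissible* if $Nx\ne sx$ for all $(s,x)\in\Sigma_V$.

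Thus $M\in R_0$ if and only if $JM$ is admissible. Moreover, $\lambda$ is a complementary eigenvalue of (1.1) if and only if $\lambda B-C\notin R_0$, and of (1.2) if and only if $\lambda^2A+\lambda B+C\notin R_0$.

Let $N$ be admissible. Its kernel is spacelike. The eigenspace of a positive eigenvalue contains no null vector, so it is either a timelike line or a spacelike subspace. We call the eigenvalue timelike or spacelike accordingly.

List the positive eigenvalues in nonincreasing order with multiplicity, and replace each by the letter T or S according to its type. The result is the *word* of $N$. The *index* of a word is $\sum(-1)^{j-1}$, taken over the positions $j$ that carry a T. Hence (1.3) is the index of the word of $JM$. Deleting two adjacent equal letters does not change the index. For an alternating word, the absolute value of the index is the number of letters T.

**Lemma 2.2.**

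(a) *The set $R_0$ is open. The index is locally constant on $R_0$ and invariant under positive scaling.*

(b) *Strictly copositive matrices have index $1$, and matrices in $S_0'$ have index $0$.*

(c) *There is a semialgebraic set $Z\subset\mathbb R^{n\times n}$ of dimension at most $n^2-2$ such that every continuous path from $M_0\in R_0$ to $M_1\in R_0$ that avoids $Z$ lies outside $R_0$ for at least $|\operatorname{ind}(M_0)-\operatorname{ind}(M_1)|$ parameter values.*

*Proof.* (a) Openness follows by taking limits of unit eigenvectors, and scaling invariance is clear.

Let $M\in R_0$. Surround the timelike eigenvalues of $JM$ by disjoint intervals $[\alpha,\beta]\subset(0,\infty)$, each containing one of them in its interior and no other eigenvalue. Taking limits of unit eigenvectors again shows that, for $M'$ near $M$, a positive eigenvalue of $JM'$ is timelike exactly when it lies in one of these intervals.

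Put $\chi(s)=\det(s-JM')$. If $s$ is not an eigenvalue, then $\operatorname{sgn}\chi(s)=(-1)^k$, where $k$ counts the real eigenvalues above $s$. Hence the eigenvalues in $[\alpha,\beta]$ contribute
$$\tfrac12\big(\operatorname{sgn}\chi(\beta)-\operatorname{sgn}\chi(\alpha)\big) \tag{2.1}$$
to $\operatorname{ind}(M')$. This number is constant near $M$.

(b) The strictly copositive matrices form a convex subset of $R_0$ containing $I$, and the word of $J$ is T. A matrix $M\in S_0'$ belongs to $R_0$, and a timelike positive eigenvalue would give $Mx=sJx\in\mathcal K$ with $0\ne x\in\mathcal K$.

(c) Let $Z$ consist of those $M$ for which $JMx=sx$ holds either for two different pairs in $\Sigma_{\mathbb R^n}$, or for one pair in which $s$ is a multiple eigenvalue. The set $\Sigma_{\mathbb R^n}$ has dimension $n-1$. Two different eigenpairs in it have independent vectors, so they impose $2n$ independent linear conditions on $M$. One pair imposes $n$ linear conditions, and the multiplicity of $s$ imposes a further nontrivial polynomial condition. Thus $\dim Z\le n^2-2$.

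If $M\notin R_0\cup Z$, there is exactly one such pair $(s,x)$, and $s$ is simple. The argument of (a) applies to the other eigenvalues. For nearby $R_0$-matrices, the eigenvalue near $s$ contributes either $0$ or the fixed number $\pm1$ given by (2.1). So their indices differ by at most one, and the assertion follows. □

Recall that $d$ is a *cyclic vector* of $N:Y\to Y$ if the vectors $N^kd$ span $Y$. Cyclic vectors are dense whenever one exists. They do not belong to $\operatorname{ran}(\mu-N)$ for any real eigenvalue $\mu$.

**Lemma 2.3.**

(a) *Let $d$ be a cyclic vector of $N$, and let $\chi$ be the characteristic polynomial. Every rational function $p/\chi$ with $\deg p<\deg\chi$ equals $e((s-N)^{-1}d)$ for some linear functional $e$.*

(b) *Let $N$ be a single Jordan block with real eigenvalue $\mu$ and eigenvector $v$. For any $\delta,r>0$, there is a cyclic vector $d$ with $\|d-v\|<\delta$ such that*
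$$(s-N)^{-1}d=\rho(s)v(s),\qquad \rho(s)\ge\frac1{|s-\mu|},\qquad\|v(s)-v\|<\delta$$
*for $\mu<s\le\mu+r$. Likewise, $d$ can be chosen so that this holds for $(N-s)^{-1}d$ and $\mu-r\le s<\mu$.*

*Proof.* (a) The map $e\mapsto e((s-N)^{-1}d)=\sum_k e(N^kd)s^{-k-1}$ is injective, and the two spaces have the same dimension.

(b) Let $m$ be the size of the block. Choose $c$ with $(N-\mu)^{m-1}c=v$, and put $d=v+\varepsilon c$ with $\varepsilon>0$. For $u=s-\mu\in(0,r]$,
$$(s-N)^{-1}d=(u^{-1}+\varepsilon u^{-m})\Big(v+O\Big(\frac{\varepsilon u}{u^{m-1}+\varepsilon}\Big)\Big).$$
The error tends to zero uniformly in $u$ as $\varepsilon\to0$. For the last assertion, replace $N$ by $-N$. □

## 3. The solvability of SOCEiCP

Throughout this section, $N=JB$, and $U$ is the spectral subspace of the nonzero real eigenvalues of $N$. We put $H=(N|_U)^{-1}$.

**Lemma 3.1.** *For every linear map $R:U\to U$, there is a matrix $C$ such that $(x,\lambda)$ solves SOCEiCP$(B,C)$ if and only if $x\in U\cap\mathcal K$, $a^Tx=1$, and*
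$$(H+tR)x=t\lambda x,\qquad(1-t)[x,x]=0\qquad\text{for some }t\in(0,1]. \tag{3.1}$$

*Proof.* Extend $R$ by zero on the complementary spectral subspace $U_0$, and put $C=J(I+NR)$. The complementarity conditions become
$$\lambda Nx-NRx=(1+s)x,\qquad s\ge0,\qquad s[x,x]=0.$$
Since $N$ has no nonzero real eigenvalue on $U_0$, the $U_0$-component of $x$ vanishes. Now apply $H$ and set $t=1/(1+s)$. □

We build $R$ from two kinds of pieces. Decompose $U$ into Jordan blocks $U_i$ of $H$, with sizes $m_i$, eigenvalues $\tau_i$ and eigenvectors $v_i$. Given cyclic vectors $d_i\in U_i$, Lemma 2.3(a) provides functionals $e_i$, vanishing on the other blocks, with
$$e_i((\tau-H)^{-1}d_i)=(\tau-\tau_i)^{-m_i}.$$
By the determinant formula for low-rank updates, the following choices give the indicated characteristic polynomials of $H+tR$:
$$R=-d_i\otimes e_i\ \text{ on }U_i:\qquad(\tau-\tau_i)^{m_i}+t, \tag{3.2}$$
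$$R=L(d_i\otimes e_j-d_j\otimes e_i)\ \text{ on }U_i\oplus U_j:\qquad(\tau-\tau_i)^{m_i}(\tau-\tau_j)^{m_j}+t^2L^2. \tag{3.3}$$
Here $L>0$. For $t>0$, the polynomial (3.2) has no real zero if $m_i$ is even. The polynomial (3.3) has none if $m_i,m_j$ are odd and $\tau_i=\tau_j$. In these two cases we say that the blocks have been *removed*.

**Theorem 3.2.** *The solution set of SOCEiCP$(B,C)$ is bounded for every $C$ if and only if $\pm B\in R_0$. Suppose that this is so, and put $\kappa=|\operatorname{ind}(B)-\operatorname{ind}(-B)|$.*

(a) *If $\kappa>0$, then SOCEiCP$(B,C)$ is solvable for every $C$. It has at least $\kappa$ complementary eigenvalues for almost every $C$.*

(b) *There is a matrix $C$ for which SOCEiCP$(B,C)$ has exactly $\kappa$ solutions.*

*Consequently, the solution set is nonempty and bounded for every $C$ if and only if $\pm B\in R_0$ and $\operatorname{ind}(B)\ne\operatorname{ind}(-B)$.*

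*Proof.* If $B$ or $-B$ is not in $R_0$, then $C=0$ gives a half-line of complementary eigenvalues. If $\pm B\in R_0$, then Lemma 2.2(a) shows that, for large $|\lambda|$, the matrix $\lambda B-C$ is in $R_0$ and has the index of $(\operatorname{sgn}\lambda)B$. Since $\{x\in\mathcal K\mid a^Tx=1\}$ is compact, the solution set is bounded.

(a) If $\kappa>0$, the line $\lambda B-C$ cannot stay in $R_0$. This line meets $Z$ only when $C\in\mathbb RB-Z$, which is a set of measure zero. Now apply Lemma 2.2(c).

(b) Since $\pm N$ are admissible, every eigenspace of $H$ is a timelike line or is spacelike. Form a word by listing the eigenvalues of $H$ in nondecreasing order. It is the reversed word of $-N$ followed by the word of $N$, so its index is $\pm\kappa$.

*Step 1: pairing the blocks.* Remove all even blocks, and then remove pairs of odd blocks with equal eigenvalues as long as possible. The remaining blocks are odd and have distinct eigenvalues. Writing one letter for each gives a word with the same index.

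In this word, delete two adjacent equal letters repeatedly until an alternating word is left. Each deletion pairs two blocks $U_i,U_j$ of the same type, say with $\tau_i<\tau_j$. Any two of the intervals $[\tau_i,\tau_j]$ are disjoint, or one lies in the interior of the other. The eigenvalues of the unpaired blocks lie outside all these intervals, and exactly $\kappa$ of the unpaired blocks are timelike.

*Step 2: coupling a pair.* Choose the signs of $v_i,v_j$ so that $[v_i,v_j][v_i,v_i]\ge0$. Then $[x,x]\ne0$ on the segment joining them. By Lemma 2.3(b), we can choose $d_i,d_j$ so that, for $\tau_i<\tau<\tau_j$, no positive combination of $(\tau-H)^{-1}d_i$ and $(H-\tau)^{-1}d_j$ is null.

Define $R$ on $U_i\oplus U_j$ by (3.3), with a constant $L_{ij}$. For $t>0$, a real number $\tau$ is an eigenvalue of $H+tR$ on this subspace exactly when
$$\tau_i<\tau<\tau_j,\qquad t=t_{ij}(\tau):=L_{ij}^{-1}\sqrt{(\tau-\tau_i)^{m_i}(\tau_j-\tau)^{m_j}}.$$
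A corresponding eigenvector has the form
$$x=\alpha(\tau-H)^{-1}d_i+\beta(H-\tau)^{-1}d_j,\qquad\beta=tL_{ij}e_i(x)=tL_{ij}(\tau-\tau_i)^{-m_i}\alpha.$$
Thus $\alpha$ and $\beta$ have the same sign, and $x$ is not null.

*Step 3: separating the pairs.* Choose the constants $L_{ij}$ from the outer intervals to the inner ones. Take each so large that, on $[\tau_i,\tau_j]$, the function $t_{ij}$ is smaller than the functions of all enclosing intervals. Put $R=0$ on the unpaired blocks.

For each $t>0$, no two summands of $H+tR$ now share a real eigenvalue. Hence every eigenvector lies in a single summand, and none is null. Enlarging all $L_{ij}$ by a common factor, we may also assume that $t_{ij}<1$. Then (3.1) holds with $0\ne x\in\mathcal K$ exactly when $t=1$, $\lambda=\tau_i$ and $x$ is a multiple of $v_i$, for an unpaired timelike block $U_i$. Lemma 3.1 gives exactly $\kappa$ solutions. □

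For symmetric $B$, the boundedness requirement can be dropped.

**Theorem 3.3.** *Let $B$ be symmetric. Then SOCEiCP$(B,C)$ is solvable for every $C$ if and only if $JB$ has a simple nonzero eigenvalue with an eigenvector in $\operatorname{int}\mathcal K$.*

*Proof.* The map $N$ is self-adjoint for $[\cdot,\cdot]$. Hence its spectral subspaces are nondegenerate, and those of different eigenvalues are orthogonal. If the stated eigenvector $v$ exists, the eigenvectors of all other eigenvalues lie in $v^\perp$. Thus $\pm B\in R_0$ and $\kappa=1$, so Theorem 3.2 applies.

Suppose that there is no such eigenvector. By Lemma 3.1, it suffices to find $R$ such that all eigenvectors of $H+tR$ are spacelike for $0<t\le1$. Independent vectors of $\mathcal K$ are never orthogonal for $[\cdot,\cdot]$, so at most one eigenvalue $\tau_0$ of $H$ has an eigenvector in $\mathcal K$. If there is none, take $R=0$. Otherwise, let $Y$ be its spectral subspace, and put $R=0$ on the other spectral subspaces.

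If $\dim Y$ is even, remove all blocks of $Y$. If $\dim Y$ is odd and $Y$ contains a spacelike eigenvector $z$, put $Rz=0$ and remove all blocks of the invariant subspace $Y\cap z^\perp$.

In the remaining case, $Y$ is a single block of odd size $m$, with a Jordan chain $w_0,\dots,w_{m-1}$. By self-adjointness, $[w_i,w_j]$ depends only on $i+j$ and vanishes for $i+j<m-1$. The case $m=1$ is excluded by nondegeneracy and our assumption. The case $m\ge5$ is excluded because $\operatorname{span}\{w_0,w_1\}$ contains a spacelike vector. Hence $m=3$ and $[w_0,w_2]=[w_1,w_1]<0$.

Put $Rw_0=\varepsilon w_2$ and $Rw_1=Rw_2=0$. The only real eigenvalue of $H+tR$ on $Y$ is $\tau_0+u$, where $u^3=\varepsilon t$. Its eigenvector $x=w_0+uw_1+u^2w_2$ satisfies
$$[x,x]=3u^2[w_1,w_1]+O(u^3).$$
For small $\varepsilon>0$, this is negative and $\tau_0+u$ differs from the other eigenvalues of $H$. □

## 4. The solvability of SOCQEiCP

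We begin with the sufficient condition.

**Proposition 4.1.** *Let $A,C\in R_0$ have different indices. Then, for every $B$, SOCQEiCP$(A,B,C)$ has a positive and a negative complementary eigenvalue. For almost every $B$, it has at least $|\operatorname{ind}(A)-\operatorname{ind}(C)|$ of each sign.*

*Proof.* The matrix $\lambda^2A+\lambda B+C$ equals $C$ at $\lambda=0$. For large $|\lambda|$, it is in $R_0$ and has the index of $A$. The matrices $B$ for which this path meets $Z$ form a semialgebraic set of dimension at most $n^2-1$. Apply Lemma 2.2 on each half-line. □

For the converse, we prove a uniform statement that is suited to induction on the dimension. We say that $N:V\to V$ has *property* (E) if there are a linear map $D:V\to V$, a vector $d\in V\cap\operatorname{int}\mathcal K$ and a number $\gamma>0$ such that
$$\|(N+\lambda D-s)x+\theta d\|\ge\gamma\qquad\text{for all }(s,x)\in\Sigma_V,\ \lambda\in\mathbb R,\ 0\le\theta\le\lambda^2. \tag{4.1}$$
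Our goal is to show that every admissible map whose word has index $1$ has this property. Lemmas 4.2 and 4.3 treat the simplest words. Lemmas 4.4–4.6 reduce all other words of index $1$ to these.

**Lemma 4.2.** *Let $U\subseteq\mathbb R^n$ have odd dimension, and suppose that all eigenvectors of $N:U\to U$ are timelike. Then there is $d\in U\cap\operatorname{int}\mathcal K$ such that, for $s\in\mathbb R$ and $z\in U$,*
$$(s-N)z=d\quad\Longrightarrow\quad\det(s-N)\,z\in\operatorname{int}\mathcal K.$$

*Proof.* Choose coordinates on $U$, and let $\Gamma$ be the matrix of $[\cdot,\cdot]$. We claim that some skew-symmetric matrix $\Omega$ satisfies
$$x^T\Gamma x>x^T\Omega Nx\qquad\text{for all }x\ne0. \tag{4.2}$$
Otherwise, separation from the cone of positive definite matrices gives a nonzero positive semidefinite $X$ with $\operatorname{tr}((\Gamma-\Omega N)X)\le0$ for all skew-symmetric $\Omega$. Then $NX$ is symmetric and $\operatorname{tr}(\Gamma X)\le0$.

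Write $X=PP^T$ with $P$ of full column rank. The symmetry of $NX$ gives $NP=PS$ with $S$ symmetric. After multiplying $P$ by an orthogonal matrix, we may assume that $S$ is diagonal. The columns of $P$ are then eigenvectors of $N$, so $\operatorname{tr}(\Gamma X)>0$. This contradiction proves (4.2).

Since the dimension is odd, $\Omega d=0$ for some $d\ne0$. By (4.2), $d$ is timelike, and we choose its sign so that $d\in\operatorname{int}\mathcal K$. If $(s-N)z=d$, then
$$z^T\Omega Nz=z^T\Omega(sz-d)=0,$$
so $z$ is timelike too.

If $s$ is an eigenvalue, there is no such $z$. Indeed, the solutions would contain a line running from $-\operatorname{int}\mathcal K$ to $\operatorname{int}\mathcal K$ through timelike vectors only. Since the eigenspace is a line, $\operatorname{adj}(s-N)d$ is then a nonzero eigenvector.

Hence the polynomial $\operatorname{adj}(s-N)d$ is timelike for every real $s$. Its leading coefficient is $d$, so by continuity all its values lie in $\operatorname{int}\mathcal K$. □

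**Lemma 4.3.** *Let $N:V\to V$ be admissible. If its word consists of an odd number of letters T followed by any number of letters S, then $N$ has property* (E).

*Proof.* Let $U$ be the spectral subspace of the timelike positive eigenvalues. Take $d$ from Lemma 4.2, and put $D=0$.

Suppose that $(s-N)x=\theta d$ with $(s,x)\in\Sigma_V$ and $\theta\ge0$. Admissibility gives $\theta>0$. The spectral decomposition gives $x=\theta z+x'$, where $z\in U$, $(s-N)z=d$ and $Nx'=sx'$.

If $x'\ne0$, then $s$ is zero or a spacelike eigenvalue. If $x'=0$, then $x$ is timelike, so $s=0$. In both cases $s$ lies below all eigenvalues of $N|_U$, and so $\det(s-N|_U)<0$. Thus $z\in-\operatorname{int}\mathcal K$ and $x'=x-\theta z\in\operatorname{int}\mathcal K$. This is impossible, because $x'$ is zero or spacelike.

It remains to exclude sequences with $(N-s_k)x_k+\theta_kd\to0$. If $s_k$ has a bounded subsequence, a limit gives the equation just excluded. Otherwise $x_k$ is eventually null and $x_k-(\theta_k/s_k)d\to0$, which is impossible as $d$ is timelike. □

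Let $N:V\to V$ be admissible. We call a nonzero linear map $F:V\to V$ a *reduction* of $N$ if

- $V=\operatorname{ran}F\oplus\ker F$, and $F$ has no real eigenvalue on $\operatorname{ran}F$;
- $N+\lambda F$ is admissible for every $\lambda\in\mathbb R$.

Put $V'=\ker F$, and let $\Pi$ be the projection onto $V'$ along $\operatorname{ran}F$. The *reduced map* is $N'=\Pi N|_{V'}$. Observe that $N'x=sx$ means that $x\in\ker F$ and $(s-N)x\in\operatorname{ran}F$.

**Lemma 4.4.** *If a reduced map $N'$ has property* (E), *then so does $N$.*

*Proof.* Let $D'$ and $d$ satisfy (4.1) for $N'$, and put $D_k=kF+D'\Pi$. Suppose that no pair $D_k,d$ satisfies (4.1) for $N$. Then there are $(s_k,x_k)\in\Sigma_V$, $\lambda_k\in\mathbb R$ and $\theta_k\in[0,\lambda_k^2]$ with
$$(N+k\lambda_kF+\lambda_kD'\Pi-s_k)x_k+\theta_kd\to0. \tag{4.3}$$
If $k\lambda_k$ is bounded along a subsequence, then along it $\lambda_k,\theta_k\to0$ and $s_k$ is bounded. A limit contradicts the admissibility of the maps $N+\lambda F$. Hence $|k\lambda_k|\to\infty$.

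Write $x_k=y_k+x_k'$ with $x_k'=\Pi x_k$. Applying $I-\Pi$ to (4.3) shows that $(k\lambda_kF-s_k)y_k$ is bounded. Since $F$ has no real eigenvalue on its range, there is $c>0$ with
$$\|(\alpha F-\beta)y\|\ge c(|\alpha|+|\beta|)\|y\|\qquad(\alpha,\beta\in\mathbb R,\ y\in\operatorname{ran}F).$$
Therefore $\|y_k\|=O(1/|k\lambda_k|)$, and $(1+|\lambda_k|)\|y_k\|\to0$. Applying $\Pi$ to (4.3) now gives
$$(N'+\lambda_kD'-s_k)x_k'+\theta_kd\to0. \tag{4.4}$$

We have $s_k=O(1+|\lambda_k|)$. Otherwise, dividing (4.4) by $s_k$ would show that a subsequence of null unit vectors $x_k$ converges to a multiple of $d$. Consequently,
$$(1+|\lambda_k|+s_k)\|y_k\|\to0. \tag{4.5}$$

Finally, we correct $x_k'$ so as to obtain a point of $\Sigma_{V'}$. The function $\psi(x)=\max\{t\mid x-td\in\mathcal K\}$ is Lipschitz and satisfies $\psi(x+td)=\psi(x)+t$. It is nonnegative exactly on $\mathcal K$, and zero exactly on its boundary. Let $\hat x_k$ be the normalization of
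$$x_k'+(\psi(x_k)-\psi(x_k'))d.$$
For large $k$, we have $(s_k,\hat x_k)\in\Sigma_{V'}$ and $\|\hat x_k-x_k'\|=O(\|y_k\|)$. By (4.5), the limit (4.4) remains valid with $\hat x_k$ in place of $x_k'$. This contradicts (4.1) for $N'$. □

**Lemma 4.5.** *Let $N$ be admissible and have a timelike positive eigenvalue. If its word contains two adjacent letters S, then $N$ has a reduction for which $N'$ is admissible and the two words have the same index.*

*Proof.* Let $Nv=\nu v$, with $\nu>0$ and $[v,v]=1$. There is either a multiple spacelike positive eigenvalue $\mu$, or a pair of adjacent simple spacelike positive eigenvalues $\mu_1<\mu_2$. Let $Y$ be the corresponding spectral subspace, and let $W\ni v$ be the complementary one.

We shall choose a linear functional $\ell$ and an inner product $\langle\cdot,\cdot\rangle_Y$ on $Y$. The inner product will be such that all quotients $\langle Ny,y\rangle_Y/\langle y,y\rangle_Y$ lie in an interval $\Delta\subset(0,\infty)$ free of eigenvalues of $N|_W$. Take any nonzero skew-adjoint map $G:Y\to Y$, and define
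$$F(y+w)=Gy+\ell(Gy)v\qquad(y\in Y,\ w\in W).$$
Then $\ker F=\ker G\oplus W$ is complementary to $\operatorname{ran}F$. On its range, $F$ is similar to $G|_{\operatorname{ran}G}$, and so has no real eigenvalue.

Let $x=y+w$ be an eigenvector of $N+\lambda F$ or of $N'$, with eigenvalue $s$. In both cases,
$$(s-N)x=g+\ell(g)v,\qquad g\in\operatorname{ran}G,\qquad\langle g,y\rangle_Y=0,$$
and hence $g=(s-N)y$. If $y=0$, then $x$ is an eigenvector of $N|_W$. Otherwise,
$$s=\frac{\langle Ny,y\rangle_Y}{\langle y,y\rangle_Y}\in\Delta,\qquad x=y+\frac{\ell((s-N)y)}{s-\nu}\,v. \tag{4.6}$$

It suffices to make all the vectors (4.6) spacelike. Indeed, $N+\lambda F$ and $N'$ are then admissible. Moreover, $N'$ agrees with $N$ on $W$, and induces on $V'/W$ the orthogonal compression of $N|_Y$ to $\ker G$. The real eigenvalues of this compression lie in $\Delta$, and their number has the parity of $\dim Y$. So the word changes only by the loss of an even number of adjacent letters S.

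*Case 1: a multiple eigenvalue $\mu$.* Choose a timelike $p$ with $\ker(N-\mu)\subseteq p^\perp$, and put $\varphi=[p,\cdot]/[p,v]$. Since $\varphi$ vanishes on $\ker(N-\mu)$, there is $\ell$ with
$$\ell((\mu-N)y)=-(\mu-\nu)\varphi(y)\qquad(y\in Y).$$
By rescaling a Jordan basis, choose the inner product so that $(N-\mu)|_Y$ has norm at most $\varepsilon$. Then we can take $\Delta=[\mu-\varepsilon,\mu+\varepsilon]$.

Since $\ell$ does not depend on $\varepsilon$, the vector (4.6) differs from $y-\varphi(y)v$ by $O(\varepsilon\|y\|)$ in the Euclidean norm. The map $y\mapsto y-\varphi(y)v$ is injective, with values in the spacelike subspace $p^\perp$. Hence $x$ is spacelike when $\varepsilon$ is small.

*Case 2: two simple eigenvalues.* On $v^\perp$, use the inner product $(w|w')=-[w,w']$. Normalize the two eigenvectors as $z_i=\bar z_i+g_iv$, with $\bar z_i\in v^\perp$ and $(\bar z_i|\bar z_i)=1$. Then $|g_i|<1$.

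The numbers $b_i=\mu_i-\nu$ are distinct and have the same sign. For $y=\xi_1z_1+\xi_2z_2$, put
$$\langle y,y\rangle_Y=\xi_1^2/|b_1|+\xi_2^2/|b_2|.$$
We can take $\Delta=[\mu_1,\mu_2]$, and (4.6) gives
$$s-\nu=\frac{\xi_1^2+\xi_2^2}{\xi_1^2/b_1+\xi_2^2/b_2},$$
$$[x,v]=g_1\xi_1+g_2\xi_2+\frac{(1-b_1/b_2)\ell(z_1)\,\xi_1\xi_2^2+(1-b_2/b_1)\ell(z_2)\,\xi_1^2\xi_2}{\xi_1^2+\xi_2^2}.$$
By the choice of $\ell$, we can thus make $(\xi_1^2+\xi_2^2)[x,v]$ equal to any cubic form in which $\xi_i^3$ has coefficient $g_i$. With $\bar y=\xi_1\bar z_1+\xi_2\bar z_2\ne0$, we arrange that
$$[x,v]=\frac{g_1\xi_1^2\,(\bar y|\bar z_1)+g_2\xi_2^2\,(\bar y|\bar z_2)}{\xi_1^2+\xi_2^2}.$$
The Cauchy–Schwarz inequality gives $[x,v]^2<(\bar y|\bar y)$. Since $x=\bar y+[x,v]v$, the vector $x$ is spacelike. □

Two timelike eigenvalues need a different construction. If they were coupled only with each other, the eigenvector would sweep out their whole plane as $\lambda$ takes both signs, and would therefore become null. We couple them through a spacelike eigenvector instead.

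**Lemma 4.6.** *Let $N$ be admissible and have a simple spacelike positive eigenvalue. If its word contains two adjacent letters T, then $N$ has a reduction for which $N'$ is admissible and its word is obtained by deleting these two letters.*

*Proof.* Let $\mu_1\le\mu_2$ be the eigenvalues of the two letters, and let $Y$ be their spectral subspace. Then $\dim Y\ge2$. The map $N|_Y$ has a cyclic vector, because its eigenspaces are lines.

Let $Nz=\nu z$, where $\nu$ is the simple spacelike eigenvalue; note that $\nu\notin[\mu_1,\mu_2]$. Write the spectral decomposition as $V=Y\oplus\mathbb Rz\oplus W$, and let $\eta(x)$ be the $z$-coordinate of $x$. Put $q(s)=(s-\mu_1)(\mu_2-s)$.

*Step 1: a cyclic vector.* We find a cyclic vector $d\in Y$ and $c>0$ such that $y(s)=(s-N)^{-1}d$ has the following properties:

(i) the plane spanned by $y(\nu)$ and $z$ is spacelike;

(ii) $y(s)+h\in\operatorname{int}\mathcal K$ whenever $\mu_1<s<\mu_2$ and $\|h\|\le c/q(s)$.

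Choose $p\in\operatorname{int}\mathcal K$ with $[p,z]=0$. If $\mu_1=\mu_2$, then (ii) is vacuous. In this case take $0\neq y_0\in Y\cap p^\perp$ and a cyclic vector $d$ close to $(\nu-N)y_0$.

If $\mu_1<\mu_2$, scale the eigenvectors $v_1,v_2\in\operatorname{int}\mathcal K$ so that $[p,v_i]=|\nu-\mu_i|$. Then $(\nu-N)^{-1}(v_1-v_2)$ is a nonzero vector of $Y\cap p^\perp$. Take $d=d_1-d_2$, where $d_1$ and $d_2$ come from the two versions of Lemma 2.3(b) with small $\delta$. Property (i) holds by continuity. For $\mu_1<s<\mu_2$,
$$y(s)=\rho_1(s)v_1(s)+\rho_2(s)v_2(s),\qquad\rho_1(s)+\rho_2(s)\ge\frac{\mu_2-\mu_1}{q(s)},$$
with $\rho_i(s)>0$ and $v_i(s)$ uniformly close to $v_i$. This gives (ii).

*Step 2: the map $F$.* Choose $\zeta>\nu$ so close to $\nu$ that $(\nu,\zeta]$ contains no eigenvalue of $N$, and that $y(s)$ and $z$ span a spacelike plane for all $s\in[\nu,\zeta]$. For $\varepsilon>0$, Lemma 2.3(a) provides a functional $e$, vanishing on $\mathbb Rz\oplus W$, with
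$$e(y(s))=f(s):=\varepsilon\,\frac{s-\zeta}{q(s)}.$$
Put $F=d\otimes\eta+z\otimes e$. Since $e(d)=\lim_{s\to\infty}sf(s)=-\varepsilon$, we have $Fz=d$ and $Fd=-\varepsilon z$. Thus $F^2=-\varepsilon I$ on $\operatorname{ran}F$, and the first requirement for a reduction holds.

*Step 3: the eigenvectors.* Let $x$ be an eigenvector, with eigenvalue $s$, of $N+\lambda F$ for some $\lambda\neq0$, or of $N'$. Then
$$(s-N)x=\alpha d+\beta z,\qquad\beta=(s-\nu)\eta(x).$$
In the first case, $(\alpha,\beta)=\lambda(\eta(x),e(x))$. In the second case, $\eta(x)=e(x)=0$.

If $\alpha=0$, then $\beta=0$ in both cases, and $Nx=sx$. Otherwise, scale $x$ so that $\alpha=1$. Since $d$ is cyclic, $s\ne\mu_1,\mu_2$. The $Y$-component of $x$ is then $y(s)$, and $e(x)=f(s)$.

For $N'$, this forces $s=\zeta$ and $x=y(\zeta)$, which is spacelike.

For $N+\lambda F$, it gives $\eta(x)=1/\lambda$ and
$$\varepsilon\lambda^2(s-\zeta)=(s-\nu)q(s).$$
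Comparing signs, we find that $s\in(\nu,\zeta)$ or $s\in(\mu_1,\mu_2)$. In particular, $s$ is not an eigenvalue of $N$, so $x=y(s)+z/\lambda$. On the first interval, $x$ is spacelike. On the second,
$$\Big(\frac{q(s)}\lambda\Big)^2=\varepsilon\,q(s)\,\frac{s-\zeta}{s-\nu}=O(\varepsilon)$$
uniformly in $s$. For small $\varepsilon$, property (ii) shows that $x$ is timelike, and here $s>0$.

Hence all the maps $N+\lambda F$ and $N'$ are admissible. The positive eigenvalues of $N'$ other than $\zeta$ have the same types as for $N$.

*Step 4: the word.* We have
$$\det(s-N-\lambda F)=\det(s-N)\Big(1-\frac{\lambda^2f(s)}{s-\nu}\Big).$$
The coefficient of $\lambda^2$ on the left is $\varepsilon\det(s-N')$. Therefore
$$\det(s-N')=\det(s-N)\,\frac{s-\zeta}{(s-\nu)(s-\mu_1)(s-\mu_2)}.$$
The two letters T disappear, and the spacelike eigenvalue $\nu$ moves to $\zeta$ without passing another eigenvalue. □

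We can now prove the main theorem.

**Theorem 4.7.** *For any $C\in\mathbb R^{n\times n}$, the following statements are equivalent.*

(a) *SOCQEiCP$(A,B,C)$ is solvable for every $B$ and every strictly copositive $A$.*

(b) *SOCQEiCP$(A,B,C)$ is solvable for every $B$ and every symmetric positive definite $A$.*

(c) *Either $C\notin R_0$, or $C\in R_0$ and $\operatorname{ind}(C)\ne1$.*

*In the second case of* (c), *every problem in* (a) *has complementary eigenvalues of both signs.*

*Proof.* Clearly (a) implies (b). If $C\notin R_0$, then $0$ is a complementary eigenvalue. The rest of the implication from (c) to (a), and the last assertion, follow from Proposition 4.1 and Lemma 2.2(b). It remains to show that (b) fails when $C\in R_0$ and $\operatorname{ind}(C)=1$.

We first prove, by induction on $\dim V$, that every admissible $N:V\to V$ whose word has index $1$ has property (E). Such a word contains a T. There are three cases.

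- If the word contains no S, its length is odd, and Lemma 4.3 applies.
- If it contains an S and is alternating, it is TS, and Lemma 4.3 applies again.
- Otherwise, it contains an S and two adjacent equal letters. If it contains SS, use Lemma 4.5. If not, all spacelike positive eigenvalues are simple and the word contains TT, so use Lemma 4.6. The reduced map has property (E) by induction, and so does $N$ by Lemma 4.4.

Apply this to $N=JC$. With $D$ and $d$ as in (4.1), put
$$B=JD,\qquad A_0=\|d\|^{-1}(Jd)(Jd)^T.$$
For $(s,x)\in\Sigma_{\mathbb R^n}$, we have $0<[d,x]\le\|d\|$ and
$$J(\lambda^2A_0+\lambda B+C)x-sx=(N+\lambda D-s)x+\lambda^2\frac{[d,x]}{\|d\|}\,d\ne0.$$
Thus $\lambda^2A_0+\lambda B+C\in R_0$ for all $\lambda$. The matrix $A_0$ is strictly copositive, so it is in $R_0$ too. Hence
$$\Big\{\frac{\lambda^2A_0+\lambda B+C}{1+\lambda^2}\ \Big|\ \lambda\in\mathbb R\Big\}\cup\{A_0\}$$
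is a compact subset of the open set $R_0$. It stays in $R_0$ when $A_0$ is replaced by $A=A_0+\varepsilon I$ with small $\varepsilon>0$. This $A$ is symmetric positive definite, and SOCQEiCP$(A,B,C)$ has no solution. □

**Corollary 4.8.** *Let $A\in R_0$. Then SOCQEiCP$(A,B,C)$ is solvable for every $B$ and every symmetric positive definite $C$ if and only if $\operatorname{ind}(A)\neq1$.*

*Proof.* When $A,C\in R_0$, the map $\lambda\mapsto1/\lambda$ is a bijection between the complementary eigenvalues of $(A,B,C)$ and those of $(C,B,A)$. Apply Theorem 4.7. □

**Remark 4.9.** By Lemma 2.2(b), results 1 and 3 of the Introduction correspond to the pair of indices $1$ and $0$. Our conditions are strictly weaker. For example, let $M=\operatorname{diag}(1,-2,\dots,-2)$. The form $x^TMx$ takes both signs on $\mathcal K$, and $M\in R_0\setminus S_0'$. We have
$$\operatorname{ind}(M)=(-1)^{n-1},\qquad\operatorname{ind}(-M)=0.$$
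Hence SOCEiCP$(M,C)$ is solvable for every $C$. In contrast, SOCQEiCP$(A,B,M)$ is solvable for every $B$ and every positive definite $A$ exactly when $n$ is even.

**Remark 4.10.** In Theorem 4.7(b), the matrix $A$ cannot be fixed in advance. For $n=2$, use the orthonormal basis $(1,\pm1)/\sqrt2$, in which $\mathcal K$ is the nonnegative quadrant and $J$ exchanges the coordinates. In this basis, let
$$A=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad C=\begin{bmatrix}-1&2\\-1&1\end{bmatrix}.$$
Then $C\in R_0$ and the word of $JC$ is T, so $\operatorname{ind}(C)=1$. For any $B=[b_{ij}]$ and $x=(1,0)$, we obtain
$$y=(\lambda^2+b_{11}\lambda-1,\ \lambda^2+b_{21}\lambda-1).$$
The first component has one zero of each sign. At these zeros, the second component equals $(b_{21}-b_{11})\lambda$, which is nonnegative at one of them. So the problem is solvable for every $B$.

## 5. Concluding remarks

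Over a single second-order cone, the index (1.3) identifies all matrices $C$ that make SOCQEiCP$(A,B,C)$ solvable for every $B$ and every positive definite $A$. It also identifies all matrices $B$ for which SOCEiCP$(B,C)$ always has a nonempty bounded solution set. Both tests, including membership in $R_0$, need only the real eigenvalues of $JC$ or $JB$, with their multiplicities and eigenspaces.

Three questions are not settled here. The first is solvability of (1.1) for every $C$ when $B$ is nonsymmetric and $B$ or $-B$ lies outside $R_0$. The second is the description of the fixed pairs $(A,C)$ for which (1.2) is solvable for every $B$; Remark 4.10 shows that the two indices alone do not decide it. The third is the case of Cartesian products of cones, where our proofs do not apply because they rely on the single multiplier $s$ in $y=sJx$.
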